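# PERFECT CODES AND THE COST OF LEARNING FROM MULTIPLE NOISY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a class of computable functions can be identified in the limit, with $b$ errors in the final program, from one text containing at most $a$ spurious data. Baliga, Jain, and Sharma asked how many extra errors are needed when the learner instead receives $k$ texts, a majority $j$ of which are complete and contain at most $c$ spurious data each. For $c\le a<2c$ and $b\ge c$, their results give the answer $\lceil c/2\rceil$ for two texts out of three. This paper shows that with more sources the answer depends on the existence of binary codes.

For $c\le a<2c$, it is proved that $\lfloor(3c-a)/2\rfloor$ extra errors suffice for every $b$ and every majority. For $b\ge c$, some majority requires the full $(3c-a)/2$ extra errors if and only if $a-c$ is even and there is a perfect binary code of length $c$ correcting $(a-c)/2$ errors. These majorities are determined exactly. The extremal cases form three infinite families and one sporadic case, $(a,c)=(29,23)$, which comes from the Golay code and first occurs with 8191 sources. Consequently, the general inclusion relation is not definable in Presburger arithmetic.

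It is also shown that, for $a=c\le b$ and $c$ sufficiently large relative to $R$, learning from $j$ out of $2j-1$ texts requires at least $c-R$ extra errors if and only if $j$ Hamming balls of radius $R$ can cover $\{0,1\}^c$. For $R=1$ this holds for all $c\ge13$. A complete solution of the learning problem would therefore determine the domination numbers of all hypercubes of dimension at least 13.

**Key words.** inductive inference, noisy data, multiple sources, anomalies, perfect codes, covering codes.

**AMS subject classifications.** 68Q32, 03D80, 94B75

## 1. Introduction.

A learner observes the graph of a computable function, one pair at a time, and keeps a conjectured program for it. In Gold's model [7], it succeeds if its conjectures settle on a correct program. Case and Smith [3] allowed the final program a bounded number of errors. Osherson, Stob, and Weinstein [11] and Fulk and Jain [5] studied what can be learned when some of the data are wrong.

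Baliga, Jain, and Sharma [1] considered a learner with several sources of data. A majority of the sources are slightly inaccurate, the others may report anything, and the learner is not told which are which. They found that such a learner may need more errors in its final program than a learner with one slightly inaccurate source. They posed the problem of determining how many more, and obtained several upper and lower bounds for three sources. All of these bounds are given by linear inequalities with rounding. They described the general problem as combinatorially very difficult.

The present paper shows how far results of this form can be extended, for texts with spurious data. We prove an upper bound that is valid for any number of sources, throughout the range of noise levels treated in [1, Corollaries 5.5–5.8]. When the original error allowance is at least the noise level of the multiple texts, the bound is attained exactly when a certain perfect code exists and there are enough sources. We then show, in a narrower range of parameters, that the number of sources at which an inclusion first fails is determined by the minimum size of a binary covering code. The first result rules out a general answer in the form used in [1]. The second shows that a general answer in any form must include the answer to a long-standing problem of coding theory.

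The closest earlier work is [1], and we know of no later publication that improves its bounds for this problem. Finite combinatorial problems have been used to settle other inclusion questions in inductive inference, for example by Kummer and Stephan [9]. Covering codes occur in the work of Beigel, Gasarch, and Kinber [2] on bounded queries. Corrupted sources have also been studied in the PAC model [8], where the questions concern sample complexity.

Section 2 fixes notation, and Section 3 recalls what we need about noisy texts and codes. Section 4 defines learning from multiple texts and discusses the results informally. Section 5 contains the results and their proofs.

## 2. Notation.

$N$ is the set of natural numbers, including 0. All bounds on noise and errors in this paper belong to $N$. We fix an acceptable programming system $\varphi$ and a recursive bijection $\langle\cdot,\cdot,\cdot\rangle:N^3\to N$; see [12]. We write $\eta=^b f$ if the partial function $\eta$ is undefined or different from $f$ on at most $b$ arguments.

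A *word* on a finite set $A\subset N$ is a function $A\to N$, identified with its set of pairs. The Hamming distance between words is denoted by $d$. For a nonempty finite set $S$ of words on $A$, $\mathrm{span}(S)$ is the set of words all of whose pairs occur in members of $S$. The *excess* of $S$ is
$$\mathrm{ex}(S)=\sum_{x\in A}\bigl(\mathrm{card}(\{v(x)\mid v\in S\})-1\bigr).$$
We put $\mathrm{span}(\emptyset)=\emptyset$ and $\mathrm{ex}(\emptyset)=0$, and we omit set braces where convenient.

Thus $\mathrm{ex}(g,h)=d(g,h)$, and any two words in $\mathrm{span}(S)$ have distance at most $\mathrm{ex}(S)$. Adding a word to a nonempty set increases the excess by the number of new pairs. By considering each argument separately, we also have
$$d(g,h)+d(g,z)+d(h,z)\le 2\,\mathrm{ex}(g,h,z),\tag{2.1}$$
with equality if and only if the three words never take three different values on one argument.

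A *cube* is a span with at most two values on each argument. A cube of excess $c$ is identified with $\{0,1\}^c$.

## 3. Preliminaries.

A *text* $T$ is an infinite sequence of pairs of natural numbers. Its set of pairs is $\mathrm{content}(T)$, and its initial segment of length $n$ is $T[n]$. A *learning machine* computes a total mapping from finite sequences of pairs to programs.

**Definition 3.1.** [5, 11] A text is *$a$-noisy* for a total function $f$ if it contains the whole graph of $f$ and at most $a$ other pairs. A class $\mathcal C$ of recursive functions belongs to $\mathbf N^a\mathbf{Ex}^b$ if there is a machine $\mathbf M$ such that, for every $f\in\mathcal C$ and every $a$-noisy text $T$ for $f$, the sequence $\mathbf M(T[n])$ converges to a program $p$ with $\varphi_p=^b f$.

A *code* of length $c$ is a nonempty subset of $\{0,1\}^c$. Its *covering radius* is the least $R$ such that every binary word is within distance $R$ of a codeword. Let $K(c,R)$ be the least size of a code of length $c$ and covering radius at most $R$. Put $V(c,R)=\sum_{i\le R}\binom ci$.

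A *perfect $R$-code* has minimum distance at least $2R+1$ and covering radius at most $R$. It has exactly $2^c/V(c,R)$ words. We use two classical results.

**Theorem 3.2.** (van Lint and Tietäväinen; see [13, 4]) *Let $c\ge2R+1$. A perfect $R$-code of length $c$ exists if and only if one of the following holds:*

1. *$R=0$ (the whole cube);*
2. *$c=2R+1$ (the repetition code);*
3. *$R=1$ and $c+1$ is a power of 2 (the Hamming code);*
4. *$(c,R)=(23,3)$ (the Golay code).*

**Theorem 3.3.** (The greedy covering bound; see [10, 4]) *$K(c,R)\le(1+\ln V(c,R))\,2^c/V(c,R)$.*

The number $K(c,1)$ is the domination number of the $c$-dimensional hypercube. Its determination for general $c$ is an open problem; see [4] for background and [6] for recent bounds.

## 4. Multiple Noisy Texts.

Throughout the paper, $j\le k<2j$. We call such a pair $(j,k)$ a *majority* and write $\gamma=2j-k\ge1$.

A machine with $k$ streams maps $k$-tuples of finite sequences to programs. It *converges* to $p$ on $T_1,\dots,T_k$ if it outputs $p$ on $(T_1[n_1],\dots,T_k[n_k])$ whenever all the $n_i$ are sufficiently large.

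**Definition 4.1.** [1] A class $\mathcal C$ of recursive functions belongs to $\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^b$ if some machine with $k$ streams has the following property. Whenever $f\in\mathcal C$ and at least $j$ of the input texts are $c$-noisy for $f$, the machine converges to a program $p$ with $\varphi_p=^b f$. The $c$-noisy texts for $f$ are called *acceptable*.

Our subject is the inclusion
$$\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+e},\tag{4.1}$$
where $e$ is the number of *extra errors*. Let $E(a,c)$ be the least $e$ for which (4.1) holds for all $b$ and all majorities.

Suppose $c\le a<2c$ and $b\ge c$. For $(j,k)=(2,3)$, inclusion (4.1) holds if and only if $e\ge\lceil c/2\rceil$ [1, Corollary 5.5 and Theorem 5.10]. This answer does not depend on $a$.

The picture changes with more sources. We show that in this range
$$2c-a\le E(a,c)\le\frac{3c-a}{2},$$
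and that the cases of equality on the right correspond to the four cases of Theorem 3.2. As an illustration, consider
$$\mathbf N^{c+6}\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+c-4}.$$
This holds for all $b$, all majorities, and all $c\ge8$ other than $c=23$. For $c=23$ and $b\ge23$, it holds for every majority of at most 8190 texts, and it fails for 4096 texts out of 8191.

In Section 5.1, codes are used to construct classes that are hard to learn from many texts. The minimum distance of the code makes the class learnable from one text, and the covering radius forces errors when there are many. Most of the work lies in the converse, where a code must be recovered from an arbitrary failure of (4.1). Section 5.2 obtains a finite configuration of words from such a failure. Sections 5.3 and 5.4 extract perfect codes and covering codes from these configurations.

## 5. Results.

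### 5.1. When Multiple Noisy Texts Are Restrictive.

**Theorem 5.1.** *Let $a,b\ge c>R$. Suppose there is a code of length $c$ with minimum distance at least $a-c+1$, covering radius at most $R$, and at most $j/\gamma$ words. Then*
$$\mathbf N^a\mathbf{Ex}^b-\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+c-R-1}\ne\emptyset.$$

The code $\{0^c,1^c\}$ gives [1, Corollary 5.5]. Our proof develops the idea of [1, Theorem 5.4], which combines an ambiguous initial block with the diagonalization of Case and Smith [3].

*Proof.* Let the code be $\{u_1,\dots,u_m\}$. For a word $v$ on $\{0,\dots,c-1\}$ and a partial function $\eta$, let $v\eta$ be the function with value $v(x)$ at $x<c$ and value $\eta(x-c)$ at $x\ge c$. Let $\mathbf 2$ be the word with constant value 2.

Let $\mathcal C$ consist of the recursive functions $vh$ such that $h(x)=\langle p,i_x,y_x\rangle$, with $p$ independent of $x$, and one of the following holds:

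- (I) $v=\mathbf 2$ and $\varphi_p=h$;
- (II) for some $i$, we have $v=u_i$, $i_x=i$ for almost all $x$, and $\varphi_p=^b h$.

We first show that $\mathcal C\in\mathbf N^a\mathbf{Ex}^b$. The learner reads $p$ and $i$ from a pair with the largest argument seen so far. This pair is eventually always genuine. Hence $p$ is found in the limit, and so is $i$ in case (II).

An $a$-noisy text cannot contain $\mathbf 2$ and two different codewords $u,u'$. These words have $2c+d(u,u')>c+a$ pairs in all, and only $c$ of the pairs can be genuine. The learner therefore proceeds as follows.

- If it has not seen all of $\mathbf 2$, it conjectures $u_i\varphi_p$.
- If it has seen all of $\mathbf 2$ and all of a codeword $u$, it conjectures $u\varphi_p$.
- Otherwise it conjectures $\mathbf 2\varphi_p$.

The conjectures converge. The final one has at most $c\le b$ errors in case (I), and at most $b$ errors in case (II).

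Now suppose that $\mathbf M$ witnesses $\mathcal C\in\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+c-R-1}$. Fix $k$ initial segments:

- for each $i\le m$, $\gamma$ segments with content $\mathbf 2\cup u_i$;
- $j-m\gamma$ segments with content $\mathbf 2$;
- $k-j$ segments with content $\{0,\dots,c-1\}\times\{0,1\}$.

Continue every segment with the pairs $(c+x,h(x))$ for $x=0,1,\dots$. At least $j$ of the resulting texts are acceptable for $\mathbf 2h$. At least $\gamma+k-j=j$ are acceptable for each $u_ih$. For an initial part $\sigma$ of $h$, let $\mathbf M'(\sigma)$ be the output of $\mathbf M$ on the corresponding initial parts of these texts.

By Kleene's recursion theorem, there is a program $p$ that defines $\varphi_p$ in the following stages. Initially $\sigma$ is empty. At the start of each stage, $\sigma$ is the part of $\varphi_p$ defined so far.

**Begin stage.** Put $q=\mathbf M'(\sigma)$. Call the $b$ arguments $|\sigma|,\dots,|\sigma|+b-1$ *gaps*. For $n=0,1,\dots$, do the following.

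1. Run $\varphi_q$ for $n$ steps on each of $0,\dots,c-1$. Take the least $i$ such that $u_i$ agrees with the values obtained in at most $R$ places.
2. Define $\varphi_p(|\sigma|+b+n)=\langle p,i,0\rangle$.
3. Consider the $2^b$ finite sequences $\tau$ obtained from the current part of $\varphi_p$ by filling each gap with $\langle p,1,0\rangle$ or $\langle p,1,1\rangle$. If one of them has $\mathbf M'(\tau)\ne q$, fill the gaps accordingly, put $\sigma=\tau$, and go to the next stage.

**End stage.**

The index in Step 1 exists. Indeed, replace missing or nonbinary values by 0, complement the resulting word, and choose a codeword within distance $R$ of the complement.

*Case 1: Every stage ends.* Then $\mathbf 2\varphi_p$ satisfies (I), and $\mathbf M$ diverges on the associated texts.

*Case 2: Some stage does not end.* The index chosen in Step 1 stabilizes, say at $i$. Then $\varphi_q$ is wrong on at least $c-R$ arguments of $u_i$. Extend $\varphi_p$ to a total $h$ by giving each gap $x$ one of its two permitted values that differs from $\varphi_q(c+x)$. The function $u_ih$ satisfies (II). Since Step 3 never succeeds, $\mathbf M'$ converges to $q$ on $h$. But $q$ has at least $b+c-R$ errors for $u_ih$.

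Both cases contradict the choice of $\mathbf M$. □

### 5.2. A Simulation.

The next definition describes finite information that a learner with several texts can obtain in the limit. From now on, $a\ge c$.

**Definition 5.2.** A *configuration* for $(a,c,j,k)$ consists of:

1. a finite set $F$ of words on a common finite domain, called *candidates*;
2. subsets $F_1,\dots,F_k$ of $F$, each of excess at most $c$, such that every candidate belongs to at least $j$ of them;
3. a candidate $w$, called the *anchor*;
4. a word $P_S$ for every *admissible* set $S$, that is, every $S\subseteq F$ with $w\in S$ and $\mathrm{ex}(S)\le a$.

The *radius* of a candidate $g$ is
$$\rho(g)=\max\{d(g,P_S)\mid S\text{ is admissible and }g\in S\}.$$

Since $2j>k$, any two candidates share some $F_i$. Hence
$$d(g,h)\le c\quad\text{for all }g,h\in F.\tag{5.1}$$
In particular, $\{w,g\}$ is admissible, so $\rho(g)$ is defined.

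Fix $R<c$. A candidate $g$ is a *witness* for a word $z$ if
$$d(z,g)\ge c-R+\rho(g).$$
A configuration is *$R$-bad* if every word on its domain has a witness.

**Lemma 5.3.** *If there is no $R$-bad configuration for $(a,c,j,k)$, then for every $b$,*
$$\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+c-R-1}.$$

*Proof.* We use voting and the merging of programs, as in [1, Section 5.1]. Let $\mathbf M$ witness $\mathcal C\in\mathbf N^a\mathbf{Ex}^b$. Suppose at least $j$ of $T_1,\dots,T_k$ are acceptable for $f\in\mathcal C$.

Let $U$ be the set of pairs occurring in at least $j$ texts. It contains the graph of $f$. Each of its pairs occurs in an acceptable text, so it contains only finitely many other pairs. Let $A$ be the finite set of arguments on which $U$ has more than one value. Outside $A$, the values of $f$ can be read from $U$.

Let $L_i$ be the set of words on $A$ contained in $U\cap\mathrm{content}(T_i)$. If its excess is greater than $c$, replace it by $\emptyset$. Let $F$ be the set of words lying in at least $j$ of the $L_i$, and put $F_i=F\cap L_i$. Then $f|_A\in F$.

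Write $D=(A,F,F_1,\dots,F_k)$. Let $D_n$ be defined in the same way from $T_1[n],\dots,T_k[n]$. Then $D_n=D$ for all large $n$.

For nonempty $S\subseteq F$, let the text $T_S$ list the pairs of the words in $S$, in a fixed order, and then list $(x,f(x))$ for $x\notin A$ in increasing order. Given $A$ and $S$, this text is computable from the input: at $x\notin A$, take the first value enumerated into $U$. If $f|_A\in S$, then $T_S$ has exactly $\mathrm{ex}(S)$ spurious pairs.

Consider pairs $(s,w)$ with $w$ a candidate of $D_s$. Call such a pair a *certificate* if the following hold, where $A$, the admissible sets, and the texts $T_S$ are computed using $D_s$ and $w$.

- (i) $D_n=D_s$ for all $n\ge s$.
- (ii) For each admissible $S$, $\mathbf M(T_S[n])$ has the same value $p_S$ for all $n\ge s$.
- (iii) Every halting computation $\varphi_{p_S}(x)$ with $x\in A$ halts within $s$ steps.
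- (iv) No two programs $p_S$ halt with different values on an argument $x\ge s$.

A certificate exists. Take $w=f|_A$. Then every admissible $S$ gives an $a$-noisy text for $f$, and any sufficiently large $s$ works. Failure to be a certificate is recursively enumerable in the input. Thus the first certificate in a fixed enumeration of pairs can be found in the limit.

Given this certificate, define $P_S(x)=\varphi_{p_S}(x)$ for $x\in A$ when the computation halts, and $P_S(x)=0$ otherwise. By (iii), we can compute the resulting configuration. It is not $R$-bad, so a search finds a word $z$ with
$$d(z,g)\le c-R-1+\rho(g)\quad\text{for all }g\in F.$$
Form a program that uses $z$ on $A$ and a table of $f$ on the other arguments below $s$. On every remaining argument, it runs all the $p_S$ in parallel and returns the first value found. By (iv), outside $A$ this program is correct wherever any $p_S$ is correct.

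Put $g=f|_A$, and choose an admissible $S$ containing $g$ with $d(g,P_S)=\rho(g)$. Since $T_S$ is $a$-noisy for $f$, the program $p_S$ has at most $b$ errors. At least $\rho(g)$ of them lie in $A$. The new program therefore has at most
$$(b-\rho(g))+(c-R-1+\rho(g))=b+c-R-1$$
errors.

Finally, on input segments of minimum length $n$, the learner runs this limiting procedure with $n$ steps and the first $n$ entries of each text. It outputs 0 if it has no result. This defines a total machine that converges in the required sense. □

We next record the properties of configurations that we shall use. Fix a set $Q$ of exactly $j$ indices $i$ with $w\in F_i$. Each $F_i$ with $i\in Q$ is admissible. Candidates $g,h$ are *linked* if they share some $F_i$ with $i\in Q$. They are *apart* if $d(g,h)>\rho(g)+\rho(h)$.

**Lemma 5.4.** *The following hold in every configuration.*

- *(a) Linked candidates $g,h$ satisfy $\mathrm{ex}(w,g,h)\le c$.*
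- *(b) If $g,h$ are apart, then $\mathrm{ex}(w,g,h)\ge a+1$. Consequently they are unlinked, and $d(g,h)\ge a-c+1$.*
- *(c) Every candidate lies in some $F_i$ with $i\in Q$. A set of pairwise unlinked candidates has at most $j/\gamma$ members and has excess at most $c$.*
- *(d) If $g$ is a candidate and $d(z,g)<c-R-\rho(g)$, then every witness for $z$ is apart from $g$.*
- *(e) A witness for a candidate has radius at most $R$.*

*Proof.* Part (a) is immediate. For (b), if $S=\{w,g,h\}$ were admissible, the triangle inequality through $P_S$ would give $d(g,h)\le\rho(g)+\rho(h)$. The bound on the distance follows from $\mathrm{ex}(w,g,h)\le d(w,g)+d(g,h)$ and (5.1).

For (c), put $Q(g)=\{i\in Q\mid g\in F_i\}$. The candidate $g$ is absent from at most $k-j$ of the sets $F_i$, and $j-\mathrm{card}(Q(g))$ of these have their index in $Q$. Hence $\mathrm{card}(Q(g))\ge\gamma$, and $g$ is absent from at most $\mathrm{card}(Q(g))-\gamma$ sets with index outside $Q$.

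For $m$ pairwise unlinked candidates, the sets $Q(g)$ are disjoint, so $m\gamma\le j$. If $m\ge2$, the total number of their absences outside $Q$ is at most
$$j-m\gamma<j-\gamma=k-j.$$
Some $F_i$ with $i\notin Q$ therefore contains all of them, and their excess is at most $c$. For $m\le1$ the excess is 0.

Part (d) is the triangle inequality, and (e) follows from (5.1). □

### 5.3. Perfect Codes.

The first theorem below bounds the extra errors for all majorities. The second says exactly when the unrounded bound is attained.

**Theorem 5.5.** *Let $1\le c\le a\le2c$. For every $b$ and every majority $(j,k)$,*
$$\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+\lfloor(3c-a)/2\rfloor}.$$

**Theorem 5.6.** *Let $b\ge c\ge2R+1$, and let $(j,k)$ be a majority. Then*
$$\mathbf N^{c+2R}\mathbf{Ex}^b-\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^{b+c-R-1}\ne\emptyset$$
*if and only if a perfect $R$-code of length $c$ exists and*
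$$\frac{j}{2j-k}\ge\frac{2^c}{V(c,R)}.$$
*The "only if" direction also holds for $b<c$.*

We give two corollaries before proving the theorems.

**Corollary 5.7.** *Let $c\le a<2c$. Then $2c-a\le E(a,c)\le(3c-a)/2$. Equality holds on the right exactly in the following cases:*

1. *$a=c$;*
2. *$a=2c-1$ and $c$ is odd;*
3. *$a=c+2$ and $c+1$ is a power of 2;*
4. *$(a,c)=(29,23)$.*

*In particular, for $c\ge3$, $E(c+2,c)$ is $c-1$ if $c+1$ is a power of 2, and is $c-2$ otherwise.*

*Proof.* An inclusion-maximal code with minimum distance at least $a-c+1$ has covering radius at most $a-c$. Theorem 5.1, with $j$ equal to its size and $k=2j-1$, gives the lower bound. The rest follows from Theorems 5.5, 5.6, and 3.2. □

The sufficient conditions for inclusion and noninclusion in [1, Section 5.2] are all definable in Presburger arithmetic, the first-order theory of $(N,+)$. No condition of that kind describes the general case.

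**Corollary 5.8.** *The set of tuples $(a,b,c,e,j,k)$, with $(j,k)$ a majority, for which (4.1) holds is not definable in Presburger arithmetic.*

*Proof.* Otherwise we could define the set of $c\ge3$ for which (4.1) fails for some majority with $a=c+2$, $b=c$, and $e=c-2$. By Theorem 5.6, this set is $\{2^m-1\mid m\ge2\}$. But every Presburger-definable subset of $N$ is ultimately periodic. □

The main step toward the theorems is to show that the candidates of least radius in a bad configuration span a binary cube, and that they are arranged very regularly within it.

**Lemma 5.9.** *Let $c\ge2R+2$ and $a\ge c+2R$. In an $R$-bad configuration, let $\rho$ be the least radius and let $G$ be the set of candidates of radius $\rho$. Then $\rho\le R$, the members of $G$ are pairwise unlinked, and $W=\mathrm{span}(G)$ is a cube of excess $c$.*

*Moreover, let $g\in G$, let $h$ be a witness for $g$, and put*
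$$X=\{x\mid g(x)\ne h(x)\},\qquad r=\mathrm{card}(X)-(c-R-\rho-1).$$
*Then $h\in W$ and $2\rho+1\le r\le\mathrm{card}(X)$. For every $r$-element set $Y\subseteq X$, there is $g_Y\in G$ with $d(g,g_Y)=2R+1$ that differs from $g$ on all of $Y$ and on every two-valued argument of $W$ outside $X$.*

*Proof.* Take any $g\in G$ and any witness $h$ for $g$. By Lemma 5.4(e), $\rho\le\rho(h)\le R$. Also $\mathrm{card}(X)\ge c-R+\rho(h)$. The bounds on $r$ follow, and $g,h$ are apart. Define
$$X_g=\{x\in X\mid w(x)=g(x)\},\qquad X_h=\{x\in X\mid w(x)=h(x)\}.$$

For an $r$-element set $Y\subseteq X$, let $z_Y$ agree with $g$ on $Y$ and with $h$ elsewhere. Let $g_Y$ be a witness for $z_Y$. Since $d(z_Y,g)=c-R-\rho-1$, Lemma 5.4(d) shows that $g_Y$ is apart from $g$. Therefore
$$d(g,g_Y)\ge2R+1,\qquad\mathrm{ex}(w,g,g_Y)\ge c+2R+1,\tag{5.2}$$
and
$$d(z_Y,g)+d(z_Y,g_Y)\ge2c-2R-1+\rho(g_Y)-\rho.\tag{5.3}$$
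Claims 1–3 below hold for every such choice of $g$, $h$, $Y$, and $g_Y$.

**Claim 1.** *Suppose $g_Y$ is not linked to $h$. Then $g_Y\in G$, $d(g,g_Y)=2R+1$, and $\mathrm{span}(g,h,g_Y)$ is a cube of excess $c$. Furthermore, $g_Y$ agrees with $h$ on $Y$, $d(w,g)=c$, and $Y$ is disjoint from $X_g\cup X_h$.*

The candidates $g,h,g_Y$ are pairwise unlinked, so
$$\mathrm{ex}(g,z_Y,g_Y)\le\mathrm{ex}(g,h,g_Y)\le c.$$
By (5.2) and (5.3), the three distances among $g,z_Y,g_Y$ sum to at least $2c+\rho(g_Y)-\rho$. Thus equality holds throughout, including in (2.1). This gives $g_Y\in G$ and $d(g,g_Y)=2R+1$. It also shows that $\mathrm{span}(g,z_Y,g_Y)$ is a cube of excess $c$ and equals $\mathrm{span}(g,h,g_Y)$. On $Y$, the words $g$ and $z_Y$ agree and differ from $h$, so $g_Y$ must agree with $h$ there.

Now $\mathrm{ex}(w,g,g_Y)$ equals $d(w,g)$ plus the number of arguments where $g_Y$ differs from both $w$ and $g$. These two terms are at most $c$ and $2R+1$. By (5.2), both bounds are attained. Hence $d(w,g)=c$, and $g_Y$ differs from $w$ wherever it differs from $g$. Interchanging $g$ and $g_Y$ shows that $g$ also differs from $w$ on those arguments. They include $Y$, which proves Claim 1.

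Call two members $g',g''$ of $G$ a *tight pair* if $d(g',g'')=c$ and $\mathrm{ex}(w,g',g'')=c+2R+1$.

**Claim 2.** *Suppose $g_Y$ is linked to $h$ and $X_h\subseteq Y$. Then $g,g_Y$ is a tight pair, and $Y$ is disjoint from $X_g$.*

We show that
$$d(z_Y,g)+d(z_Y,g_Y)+\mathrm{ex}(w,g,g_Y)\le\mathrm{ex}(w,h,g_Y)+d(g,h)+d(g,g_Y).\tag{5.4}$$
Write $d_x$ and $\mathrm{ex}_x$ for the contributions of one argument $x$.

If $z_Y(x)=g(x)$, the inequality at $x$ reduces to
$$\mathrm{ex}_x(w,g,g_Y)\le\mathrm{ex}_x(w,h,g_Y)+d_x(g,h).$$
This always holds, and it is strict when $x\in X_g$.

Otherwise $x\in X-Y$, so $z_Y(x)=h(x)$ differs from both $g(x)$ and $w(x)$. Since $h(x)\ne w(x)$,
$$d_x(h,g_Y)+d_x(w,g_Y)=\mathrm{ex}_x(w,h,g_Y).$$
Together with $\mathrm{ex}_x(w,g,g_Y)\le d_x(w,g_Y)+d_x(g,g_Y)$, this gives the inequality at $x$. Thus (5.4) holds.

The left side of (5.4) is at least $3c+\rho(g_Y)-\rho$, by (5.2) and (5.3). Each term on the right is at most $c$. So equality holds throughout. In particular, $g_Y\in G$, $d(g,g_Y)=c$, $\mathrm{ex}(w,g,g_Y)=c+2R+1$, and no argument gives a strict inequality. This proves Claim 2.

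**Claim 3.** *$\mathrm{card}(X_h)<r$.*

Since $g,h$ are apart,
$$c+2R+1\le\mathrm{ex}(w,g,h)=d(w,g)+\mathrm{card}(X-X_h)\le2c-\mathrm{card}(X_h).$$
Hence $\mathrm{card}(X_h)<c-2R$. If the claim failed, we could choose $Y\subseteq X_h$. Then $d(z_Y,h)=r<c-2R\le c-R-\rho(h)$. By Lemma 5.4(d), $g_Y$ would be apart from $h$, and so not linked to it. This contradicts the last assertion of Claim 1.

**Claim 4.** *There is no tight pair.*

The members of a tight pair are witnesses for each other, so we may use them as $g,h$ in either order. Exactly $2R+1$ arguments have $w(x)\notin\{g(x),h(x)\}$, whereas $\mathrm{card}(X)=c>2R+1$. Thus $X_g\cup X_h\ne\emptyset$. Order the pair so that $X_g\ne\emptyset$. By Claim 3, we can choose $Y$ to contain $X_h$ and meet $X_g$. This contradicts Claim 1 if $g_Y$ is not linked to $h$, and Claim 2 if it is.

We can now finish the proof. By Claims 2 and 4, Claim 1 applies to every $Y$ containing $X_h$. Such a $Y$ exists by Claim 3, so $X_h=\emptyset$. Consequently Claim 1 applies to every $Y$.

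In particular, every member of $G$ has exactly $c$ pairs outside $w$. Two different members together have more than $c$ such pairs, so they are unlinked by Lemma 5.4(a). Lemma 5.4(c) gives $\mathrm{ex}(G)\le c$.

Every $x\in X$ lies in some $Y$, and then $g_Y(x)=h(x)$. Hence $h\in W$. Thus $W$ contains the cube $\mathrm{span}(g,h,g_Y)$ of excess $c$, and must equal it. Outside $X$, the words $g$ and $h$ agree, so $g_Y$ differs from $g$ on each two-valued argument there. □

**Lemma 5.10.** *Let $c\ge2R+1$ and $a\ge c+2R$. If there is an $R$-bad configuration for $(a,c,j,k)$, then $a=c+2R$, and there is a perfect $R$-code of length $c$ with at most $j/\gamma$ words.*

*Proof.* First suppose $c=2R+1$. The least radius is at most $R$, so a candidate of least radius and a witness for it are apart. Lemma 5.4 and (5.1) give $a-c+1\le c$ and $2\le j/\gamma$. Thus $a=c+2R$, and the repetition code is as required.

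Now let $c\ge2R+2$, and use the notation of Lemma 5.9. The candidates $g,g_Y$ have distance $2R+1>2\rho$, so they are apart. Lemma 5.4(b) gives $a=c+2R$. It also gives
$$\text{no two members of }G\text{ have distance in }[2\rho+1,\,2R].\tag{5.5}$$
We show that $\rho>0$ is impossible, and that $G$ is a perfect code when $\rho=0$.

*Case 1: $\rho=R\ge1$.* Here $\mathrm{card}(X)=c$ and $r=2R+1$, for every $g\in G$. So $G\subseteq\{0,1\}^c$ is closed under flipping any $2R+1$ coordinates. Since $2R+1$ is odd and less than $c$, these flips generate all translations of the cube. Hence $G=W$.

Take a subcube $W_0$ of dimension $2R$. The set $S=W_0\cup\{w\}$ has excess at most $2R+c$, so it is admissible. Thus $P_S$ is within distance $R$ of every member of $W_0$. But for any word, some member of $W_0$ differs from it in at least $2R>R$ places. This is a contradiction.

*Case 2: $1\le\rho<R$.* Put $t=R-\rho\ge1$.

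We first show that different members of $G$ have distance greater than $2t$. Suppose $g,g'\in G$ have distance $\delta$ with $1\le\delta\le2t$. By (5.5), $\delta\le2\rho$. Apply Lemma 5.9 to $g$. As $r>2\rho$, we can choose $Y$ to contain every argument in $X$ where $g$ and $g'$ differ. Then $g_Y$ differs from $g$ wherever $g'$ does. Hence $d(g',g_Y)=2R+1-\delta$, contrary to (5.5).

Fix $g,h,X,r$ as in Lemma 5.9. Call the sets
$$B_Y=\{x\in X\mid g_Y(x)\ne g(x)\}$$
*blocks*. Each block has size $2R+1-(c-\mathrm{card}(X))=r+t$, which is less than $\mathrm{card}(X)$, and $Y\subseteq B_Y$. The words $g_Y$ agree outside $X$. So the words belonging to blocks $B,B'$ have distance $2\,\mathrm{card}(B'-B)$. It follows that different blocks share at most $r-1$ points, and that
$$\mathrm{card}(B'-B)\le\rho\quad\text{or}\quad\mathrm{card}(B'-B)\ge\rho+t+1.\tag{5.6}$$

The blocks thus form a Steiner system, and the argument for Tits's inequality [14] shows that $X$ is large. Let $Z$ consist of $r$ points of one block and one point of $X$ outside that block. No block contains $Z$. The $r+1$ blocks through the $r$-element subsets of $Z$ pairwise share $r-1$ points of $Z$, so they are disjoint outside $Z$. Therefore
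$$\mathrm{card}(X)\ge(r+1)(t+1)\ge r+t+\rho+1.$$

Fix a block $B$, and choose an $r$-element subset of $X$ with exactly $\rho$ points outside $B$. By (5.6), its block $B'$ satisfies $\mathrm{card}(B'-B)=\rho$. Now form an $r$-element set $Y$ from:

- all $\rho$ points of $B'-B$;
- one point of $X-(B\cup B')$;
- $\rho-1$ points of $B-B'$;
- $r-2\rho$ points of $B\cap B'$.

The set $Y$ has $\rho+1$ points outside $B$. By (5.6), all $t$ points of $B_Y-Y$ lie outside $B$. The set $Y$ has $\rho$ points outside $B'$. By (5.6) again, all points of $B_Y-Y$ lie inside $B'$. Hence
$$B_Y-Y\subseteq B'-B\subseteq Y,$$
which is impossible because $t\ge1$.

*Case 3: $\rho=0$.* By (5.5), $G$ has minimum distance at least $2R+1$. We show that every word of $W$ has a witness in $G$. This holds for the word $h$ of Lemma 5.9, since $d(h,g)\ge c-R$.

If it failed for some word, there would be adjacent words $z,z'\in W$ such that $z$ has a witness $g_1\in G$ and $z'$ has no witness in $G$. Let $g'$ be a witness for $z'$. Then $\rho(g')\ge1$. Every member of $G$ has distance less than $c-R$ from $z'$, so $g'$ is apart from every member of $G$. By Lemma 5.4(c), $\mathrm{ex}(G\cup\{g'\})\le c$. However,
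$$d(z',g_1)+d(z',g')+d(g_1,g')\ge(c-R-1)+(c-R+1)+(2R+1)>2c,$$
contrary to (2.1).

So every word of the cube has distance at least $c-R$ from some member of $G$. Taking complements, every word is within distance $R$ of some member of $G$. Thus $G$ is a perfect $R$-code. Its members are pairwise unlinked, so there are at most $j/\gamma$ of them. □

*Proof.* (Theorem 5.5) If $a=c$, use $z=w$ in the proof of Lemma 5.3. By (5.1), this costs at most $c$ extra errors.

If $a>c$, put $R=\lfloor(a-c-1)/2\rfloor$. Then $c\ge2R+1$ and $a>c+2R$. By Lemma 5.10, there is no $R$-bad configuration. Lemma 5.3 applies, and $c-R-1=\lfloor(3c-a)/2\rfloor$. □

*Proof.* (Theorem 5.6) The "if" direction is Theorem 5.1. Conversely, a separation for any $b$ yields an $R$-bad configuration by Lemma 5.3. Lemma 5.10 then gives a perfect $R$-code whose size $2^c/V(c,R)$ is at most $j/\gamma$. □

### 5.4. Covering Codes and the Number of Sources.

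We now take $a=c$, so that the acceptable texts are exactly as good as the single text, and we take $k=2j-1$. For $b\ge c\ge1$, Theorem 5.6 shows that $c$ extra errors are needed exactly when $j\ge2^c$. The next theorem locates the thresholds for $c-R$ extra errors.

**Theorem 5.11.** *Let $b\ge c>R\ge1$. Suppose that either $c\ge8R^2\ln(c+1)$, or $R=1$ and $c\ge13$. Then*
$$\mathbf N^c\mathbf{Ex}^b-\mathbf{Mul}^j_{2j-1}\mathbf N^c\mathbf{Ex}^{b+c-R-1}\ne\emptyset\iff j\ge K(c,R).$$

**Corollary 5.12.** *For every $c\ge13$, the domination number of the $c$-dimensional hypercube is the least $j$ such that*
$$\mathbf N^c\mathbf{Ex}^c\not\subseteq\mathbf{Mul}^j_{2j-1}\mathbf N^c\mathbf{Ex}^{2c-2}.$$

The proof attempts to turn the $j$ words $P_{F_i}$, $i\in Q$, into a covering code. The following lemma says that if the attempt fails, then $j$ balls of the smaller radius $R-1$ cover a cube of dimension $c-1$, apart from an exceptional set of bounded size.

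**Lemma 5.13.** *Let $c>R\ge1$. If there is an $R$-bad configuration for $(c,c,j,k)$, then either $j\ge K(c,R)$ or*
$$2^{c-1}\le2(c+1)V(c,2R)+V(c,3R)+j\,V(c-1,R-1).\tag{5.7}$$

*Proof.* Call a candidate *small* if its radius is at most $R$. Small candidates exist by Lemma 5.4(e).

Given a set $H$ of candidates, build a *frame* of $H$ as follows. Start with the empty set. While possible, add a member of $H$ that is apart from all members already chosen and lies outside their span. Every addition after the first increases the excess. By Lemma 5.4(b) and (c), a frame has at most $c+1$ members and has excess at most $c$. Any member of $H$ that is apart from all members of the frame lies in its span.

Let $I$ be a frame of the set of small candidates, and put $W=\mathrm{span}(I)$.

We embed $W$ in $\{0,1\}^c$, using a base word $o\in W$ that we are free to choose. Assign different binary positions to the $\mathrm{ex}(W)\le c$ pairs that occur in $W$ but not in $o$. For $v\in W$, let $\iota(v)$ have 1 exactly at the positions of its pairs. For $y\in\{0,1\}^c$, define $\pi(y)\in W$ as follows. If exactly one pair with argument $x$ has a 1 at its position in $y$, use that pair. Otherwise use $(x,o(x))$. Then $\pi(\iota(v))=v$, and
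$$d(\pi(y),v)\le d(y,\iota(v))\quad\text{for all }v\in W.\tag{5.8}$$
Indeed, if $y$ and $\iota(v)$ agree on the positions belonging to $x$, then $\pi(y)(x)=v(x)$.

For a nonempty span $W'\subseteq W$ and $i\in Q$, let $P_i[W']$ be a word of $W'$ that agrees with $P_{F_i}$ wherever possible. Suppose $\pi(y)$ has a witness $g\in W'$. Choose $i\in Q$ with $g\in F_i$. Then $d(g,P_i[W'])\le d(g,P_{F_i})\le\rho(g)$. The triangle inequality and (5.8) give
$$d\bigl(y,\iota(P_i[W'])\bigr)\ge c-R.\tag{5.9}$$

If every word of $W$ has a witness in $W$, apply (5.9) with $W'=W$ to the complement of each binary word. The words $\iota(P_i[W])$, $i\in Q$, then have covering radius at most $R$, so $j\ge K(c,R)$.

Otherwise, fix $z_0\in W$ with no witness in $W$. Let $H$ be the set of small candidates $g\in W$ with $d(z_0,g)<c-2R$. Let $J$ be a frame of $H$, and put $W'=\mathrm{span}(J)$.

By Lemma 5.4(d), a witness for $z_0$ is apart from every member of $J$. Adding it to $J$ leaves the excess at most $c$, although it lies outside $W'$. Thus, if $J\ne\emptyset$, we have $\mathrm{ex}(W')<c$. In that case choose $o\in W'$. There is then a binary position $\ell$ at which all words of $\iota(W')$ have 0. If $J=\emptyset$, choose $o$ and $\ell$ arbitrarily.

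Call $y\in\{0,1\}^c$ *exceptional* if
$$d(y,\iota(z_0))\le3R,\quad\text{or}\quad d(y,\iota(v))\ge c-2R\text{ for some }v\in I\cup J.$$
There are at most $V(c,3R)+2(c+1)V(c,2R)$ exceptional words.

Let $y$ be nonexceptional, and let $g$ be a witness for $\pi(y)$. By (5.8) and Lemma 5.4(d), $g$ is apart from every member of $I\cup J$. Hence $\mathrm{ex}(I\cup\{g\})\le c$, so $d(\pi(y),g)\le c$, and $g$ is small. Since $I$ is a frame, $g\in W$.

By (5.8), $d(y,\iota(g))\ge c-R$. Applying (5.8) again, and then (2.1) in the binary cube, we obtain
$$d(z_0,g)\le d(\iota(z_0),\iota(g))<2c-(c-R)-3R=c-2R.$$
So $g\in H$. Since $J$ is a frame, $g\in W'$. Therefore (5.9) holds for some $i\in Q$.

If also $y$ has 0 at position $\ell$, it agrees with $\iota(P_i[W'])$ there. By (5.9), it agrees with this word in at most $R-1$ other positions. For each $i$, there are at most $V(c-1,R-1)$ such words $y$. Counting the $2^{c-1}$ words with 0 at position $\ell$ proves (5.7). □

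*Proof.* (Theorem 5.11) If $j\ge K(c,R)$, apply Theorem 5.1 with $a=c$ and $\gamma=1$. Suppose $j<K(c,R)$. By Lemmas 5.3 and 5.13, it suffices to show that (5.7) fails.

*Case 1: $c\ge8R^2\ln(c+1)$.* Then $c>8$. We have $V(c-1,R-1)\le(R/c)V(c,R)$ and $V(c,m)\le(c+1)^m$ for every $m$. By Theorem 3.3,
$$j\,V(c-1,R-1)\le2^c\,\frac Rc\,\bigl(1+R\ln(c+1)\bigr)\le2^{c-2}.$$
The other two terms of (5.7) sum to at most
$$3(c+1)^{3R}\le3\exp(3c/8)<2^{c-2}.$$

*Case 2: $R=1$ and $c\ge13$.* The product of the Hamming code of length 7 with $\{0,1\}^{c-7}$ shows that $j<K(c,1)\le2^{c-3}$. It remains to check that
$$2(c+1)V(c,2)+V(c,3)\le3\cdot2^{c-3}.$$
At $c=13$, the two sides are 2954 and 3072. From there on, increasing $c$ by 1 doubles the right side and at most doubles the left side. □

## 6. Conclusion.

For $c\le a<2c$, the extra errors caused by multiple noisy texts never exceed $(3c-a)/2$. For $b\ge c$, this bound is attained exactly at the parameters of the perfect binary codes, provided $j/(2j-k)$ is at least the size of the code. For $a=c\le b$, $k=2j-1$, and $c$ large relative to $R$, the least $j$ that forces $c-R$ extra errors is exactly $K(c,R)$. These results give a precise form to the difficulty observed in [1]: the inclusion relation has no description by linear inequalities and congruences, and it encodes the domination numbers of the hypercubes of dimension at least 13.

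Several questions remain. Our lower bounds require $b\ge c$, and we have not determined $E(a,c)$ for all $a$ between $c$ and $2c$. We do not know whether the conclusion of Theorem 5.11 holds for every $R<c$. Finally, the binary cube arises here because every additional value on an argument costs one spurious pair. One missing pair leaves infinitely many values possible, so incomplete and imperfect texts may have quite different extremal structures.
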